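\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\V}{\mathbb V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Wilks}{Wilks}
\DeclareMathOperator{\Kol}{Kol}

\title{The Distribution of the Riemannian Wilks' Lambda\\ in Fixed and Proportional Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
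\maketitle

\begin{abstract}
Brain connectomes are symmetric positive definite matrices. They lie in a curved space whose dimension $d=p(p+1)/2$ is often comparable to the sample size $n$. Escobar and Harezlak proposed a Riemannian Wilks' Lambda for comparing groups of such matrices and stated a chi-square null limit for fixed $d$. We determine the distribution of their statistic under the Riemannian normal model, with an error bound, in the whole range $d\le(1-\varepsilon)n$. It is approximated by a weighted Wilks law whose weights come from the Hessian of the Fr\'echet function. For well-conditioned covariances the Kolmogorov error is at most of order $(p/n)^{1/4}$, up to logarithms, at every scale of dispersion. It is at most of order $(p/n)^{1/2}$ when the covariance is bounded. The chi-square limit fails for every $p\ge2$ and every fixed covariance. The classical Wilks law is recovered if and only if the Fr\'echet variance tends to zero. Tangent-space MANOVA at the pooled mean, in contrast, follows the classical law throughout the range. Both results extend to local alternatives and give the power functions of the two tests.
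\end{abstract}

\section{Introduction}

Multi-site imaging studies such as the Human Connectome Project lead to a basic question: do the connectomes recorded in $g$ groups of subjects have the same mean? A connectome is a $p\times p$ symmetric positive definite matrix, and such matrices are commonly compared in the affine-invariant Riemannian metric (Pennec, Fillard and Ayache, 2006). Two features of these data matter for inference. The space is curved, and its dimension $d=p(p+1)/2$ is rarely small relative to the sample size $n$. A coarse parcellation into $14$ networks already has $d=105$.

Escobar and Harezlak (2025) introduced a determinant ratio $\Lambda^*$ for this problem, formed from residuals in the tangent spaces at the group Fr\'echet means. Their main result, Theorem~3.1 of that paper, states that $-n\log\Lambda^*$ converges to $\chi^2_{d(g-1)}$ under a Riemannian normal null model, with $d$ and the covariance fixed. Their experiments with nonsingular scatter matrices include $(d,n)=(55,100)$ and $(105,426)$, so in practice they calibrate by permutation. They also observe a gain in power over multivariate analysis of variance (MANOVA) in a single tangent space, and leave that gain unexplained.

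In fixed dimension the effect of curvature on a mean is well understood. The limiting covariance of a sample Fr\'echet mean involves the Hessian of the Fr\'echet function (Bhattacharya and Patrangenaru, 2005; Kendall and Le, 2011; Pennec, 2019). Schwartzman (2016) treats positive definite matrices. Tests that omit the Hessian can miss their level (Hundrieser, Eltzner and Huckemann, 2020). The closest recent work is that of Pal (2026a,b), who derives Hessian-corrected Wald tests and multi-sample limits at an estimated base point. These results allow general distributions on a fixed manifold.

In Euclidean space the effect of dimension is also well understood. Bai and Saranadasa (1996) and Bai et al.\ (2013) treat Hotelling's and Wilks' statistics with $d$ proportional to $n$. He et al.\ (2021) locate the boundary of the chi-square approximation, and Li, Pan and Zhou (2026) study Hotelling's statistic for non-normal entries. These results do not apply to $\Lambda^*$, because each residual is a nonlinear function of an estimated $d$-dimensional base point.

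This paper treats curvature and dimension together. We prove that $\Lambda^*$ is close in Kolmogorov distance to an explicit weighted Wilks law. The bound is uniform in the population mean and in the scale of the covariance, and it tends to zero for all $d\le(1-\varepsilon)n$. To our knowledge, no distributional approximation for a test of equal Fr\'echet means on a curved space was available in proportional dimension.

The result corrects the theorem of Escobar and Harezlak as well as extending it. The weights are never all equal to one when $p\ge2$, so the stated chi-square limit does not hold. Their permutation test is unaffected. We identify exactly when the classical law is a valid approximation for $\Lambda^*$. We also show that tangent-space MANOVA at the pooled mean follows the classical law at every scale of dispersion. Finally, we compute the power of both tests and exhibit a mechanism by which $\Lambda^*$ gains power.

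Section~\ref{sec:model} defines the model, the statistics and the weighted law. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The supporting lemmas and the proofs are in the appendices.

\section{The Riemannian Wilks' Lambda}\label{sec:model}

\subsection{The Riemannian normal model}

Let $\M$ be the space of real $p\times p$ matrices with the Frobenius inner product. Let $\V\cong\mathbb R^d$ be the subspace of symmetric matrices and $\V_0$ that of traceless symmetric matrices. We write $|x|$ for the Frobenius or Euclidean norm, $\|x\|$ for the spectral norm, and $[x,y]=xy-yx$. For linear maps between Euclidean spaces, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and trace norms. The map $x\otimes y$ is $w\mapsto\ip yw x$. The identity matrix is $I$, and the identity map of $\V$ is $I_d$.

The indices $1,\dots,n$ are divided into $g\ge2$ groups $\cI_l$ of sizes $n_l$, and $q=g-1$. Fix a positive definite matrix $C^*$ and put $A=(C^*)^{1/2}$. The observations are
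\begin{equation}\label{eq:model}
C_i=A\,e^{\mu_l/2}e^{X_i}e^{\mu_l/2}A\qquad(i\in\cI_l),
\end{equation}
where $\mu_l\in\V$ and the $X_i$ are independent $N(0,\Gamma)$ vectors of $\V$, with $\Gamma\succ0$. Group $l$ has Fr\'echet mean $Ae^{\mu_l}A$ and Fr\'echet variance $\tr\Gamma$.

The null hypothesis $H_0$ is that every $\mu_l$ is zero. The logarithm of $C_i$ at $C^*$ is then exactly normal. This is the model $\mathrm{RiemN}(C^*,\Gamma)$ as it is used in the proofs of Escobar and Harezlak (2025), also called a wrapped Gaussian (de Surrel et al., 2025). For $\mu_l\ne0$ the covariance is carried to the group mean by parallel transport, as in their second simulation study.

Curvature enters through one operator. Let $\phi(t)=(t/2)\coth(t/2)$, with $\phi(0)=1$. For $X\in\V$ with eigenvalues $\lambda_j$, let $H(X):\V\to\V$ multiply the $(j,k)$ entry of a matrix, written in an eigenbasis of $X$, by $\phi(\lambda_j-\lambda_k)$. This is the Hessian at $I$ of half the squared distance to $e^X$. Put
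\begin{equation}\label{eq:Omega}
H=\E H(X_1),\qquad \Omega=\Gamma^{-1/2}H^{-1}\Gamma H^{-1}\Gamma^{-1/2}.
\end{equation}
The eigenvalues $\omega_1\ge\dots\ge\omega_d$ of $\Omega$ are called the weights. We set $a=\sum_k\omega_k$ and $b=(\sum_k\omega_k^2)^{1/2}$.

\subsection{Test statistics and the weighted Wilks law}

The sample Fr\'echet mean of a collection of the $C_i$ is the unique positive definite solution $C$ of $\sum_i\log(C^{-1/2}C_iC^{-1/2})=0$. Let $\hat C_l$ be the mean of group $l$ and $\hat C$ the pooled mean. For $i\in\cI_l$ define
\[
u_i=\log(\hat C_l^{-1/2}C_i\hat C_l^{-1/2}),\qquad v_l=\log(\hat C_l^{-1/2}\hat C\hat C_l^{-1/2}).
\]
The Riemannian Wilks' Lambda is
\[
\Lambda^*=\frac{\det W}{\det(W+\sum_l n_l\,v_l\otimes v_l)},\qquad W=\sum_i u_i\otimes u_i .
\]
The tangent-space MANOVA statistic $\Lambda_E$ is the ordinary Wilks' Lambda of the vectors $x_i=\log(\hat C^{-1/2}C_i\hat C^{-1/2})$. It is the same ratio with $x_i-\bar x_l$ in place of $u_i$ and $\bar x_l-\bar x$ in place of $v_l$. Here $\bar x_l$ and $\bar x$ are the group and overall averages. A ratio with zero denominator is set to zero.

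\begin{definition}\label{def:wilks}
Let $U$ be Wishart $\mathcal W_d(n-g,I_d)$. Let $Z$ be an independent $d\times q$ matrix with independent columns $N(m_k,\Omega)$, and put $\Theta=\sum_km_k\otimes m_k$. The \emph{weighted Wilks law} $\Wilks(\Omega,\Theta)$ is the law of $\det U/\det(U+ZZ^T)$.
\end{definition}

The classical null law of Wilks' Lambda is $\Wilks(I_d,0)$ (Anderson, 2003). Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[ht]
\centering
\caption{Recurring notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$d$, $q$, $\nu$ & $p(p+1)/2$, $\;g-1$, $\;n-d-1$\\
$\sigma^2$ & smallest eigenvalue of $\Gamma$\\
$H$, $\Omega$, $\omega_k$ & mean Hessian, weight operator \eqref{eq:Omega}, its eigenvalues\\
$a$, $b$ & $\tr\Omega$, $\;\|\Omega\|_2$\\
$\Kol(Y,\mathcal P)$ & $\sup_t|\PP(Y\le t)-\mathcal P((-\infty,t])|$\\
$\tau$, $h$, $s$ & $\sigma\sqrt p$, $\;1+\tau$, $\;1+p/h^2$ (used in the proofs)\\
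\bottomrule
\end{tabular}
\end{table}

\section{Asymptotic Theory}\label{sec:theory}

The weighted law arises from linearization. Under $H_0$, replace $v_l$ by $H^{-1}(\bar X-\bar X_l)$ and $u_i$ by $X_i-\bar X_l$. The resulting ratio has exactly the law $\Wilks(\Omega,0)$. The difficulty lies in the error. Suppose that $d\asymp n$ and $\sigma^2p\asymp1$. Then $-n\log\Lambda^*$ has size $d$ and fluctuates on the scale $\sqrt d$. The nonlinear terms have relative size $n^{-1/2}$, so even sharp norm bounds leave an error as large as the fluctuation.

The proof gains a further factor $p^{-1/2}$ from a symmetry. Both $H(X_i)$ and $X_i\otimes X_i$ are unchanged when $X_i$ changes sign. Given the data up to sign, the error terms become polynomials of low degree in independent signs, and these are much smaller than their worst-case bounds.

Throughout, $p\ge2$, $d\le n-g$, and $K$ is any number such that
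\begin{equation}\label{eq:K}
\min_l n_l\ge n/K,\qquad n-d\ge n/K,\qquad \|\Gamma\|\le K\sigma^2 .
\end{equation}
There is no restriction on $C^*$ or on $\sigma$.

\subsection{Distribution under the null hypothesis}

\begin{theorem}\label{thm:null}
There are constants $c_1,c_2$, depending only on $g$, such that under $H_0$
\begin{align}
\Kol\bigl(\Lambda^*,\Wilks(\Omega,0)\bigr)&\le c_1(K\log n)^{c_2}\min\Bigl\{(1+\sigma)\Bigl(\frac pn\Bigr)^{1/2},\Bigl(\frac pn\Bigr)^{1/4}\Bigr\},\label{eq:main}\\
\Kol\bigl(\Lambda_E,\Wilks(I_d,0)\bigr)&\le c_1(K\log n)^{c_2}\Bigl(\frac pn\Bigr)^{1/2}.\label{eq:mainE}
\end{align}
\end{theorem}

Since $p\le\sqrt{2n}$, both bounds tend to zero whenever $K$ is bounded, or grows as a sufficiently small power of $n$. The proof is in Appendix~\ref{app:main}. In all the corollaries, which are proved in Appendix~\ref{app:cor}, $g$ and $K$ are fixed and $n\to\infty$. The symbols $\chi^2_{q,k}$ denote independent $\chi^2_q$ variables.

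\begin{corollary}[Fixed dimension]\label{cor:fixed}
Let $p\ge2$ and $\Gamma$ be fixed. Under $H_0$,
\[
-n\log\Lambda^*\xrightarrow{d}\sum_{k=1}^d\omega_k\chi^2_{q,k},\qquad\text{where }\prod_k\omega_k=(\det H)^{-2}<1 .
\]
The limit is never $\chi^2_{d(g-1)}$.
\end{corollary}

\begin{remark}
The proof in Appendix~B of Escobar and Harezlak (2025) sets the expected Hessian of the squared distance equal to twice the metric. This amounts to $H=I_d$ and is the origin of the discrepancy. Corollary~\ref{cor:fixed} alone could also be derived from the fixed-dimensional limit theorems cited in the introduction. The remaining corollaries need the uniformity of Theorem~\ref{thm:null}.
\end{remark}

\begin{corollary}[Validity of the classical law]\label{cor:iff}
Assume $H_0$, and let $p$ and $\Gamma$ vary with $n$. Then
\[
\Kol\bigl(\Lambda^*,\Wilks(I_d,0)\bigr)\to0\quad\text{if and only if}\quad\tr\Gamma\to0 .
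\]
If $d=o(n^{2/3})$, the same condition is necessary and sufficient for $\Kol(-n\log\Lambda^*,\chi^2_{dq})\to0$.
\end{corollary}

In growing dimension one might expect a normal limit. That depends on the dispersion. The direction of the scalar matrices is flat, while curvature damps the other $d-1$ directions. The flat direction alone can then carry a fixed share of the variance.

\begin{corollary}[Growing dimension]\label{cor:limits}
Assume $H_0$, let $p\to\infty$, and put
\[
Y_n=(\nu+a)\{-\log\Lambda^*-q\log(1+a/\nu)\}.
\]
\begin{enumerate}
\item[(i)] If $\sigma\to0$, then $Y_n/\{2q(b^2+a^2/\nu)\}^{1/2}\xrightarrow{d}N(0,1)$.
\item[(ii)] If $\Gamma=\sigma^2I_d$, the weights are $1,\gamma^{-2},\dots,\gamma^{-2}$, where $\gamma=(\tr H-1)/(d-1)>1$. If moreover $\sigma\to\sigma_\infty\in(0,\infty]$ and $d/n\to y$, then
\[
Y_n+q\xrightarrow{d}\chi^2_q+N\Bigl(0,\frac{q}{c_*^4\sigma_\infty^4(1-y)}\Bigr),\qquad c_*=\frac{128\sqrt2}{45\pi^2},
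\]
with independent summands.
\end{enumerate}
\end{corollary}

\subsection{Power comparison with tangent-space MANOVA}

Put $\bar\mu=\sum_ln_l\mu_l/n$ and $\Sigma_\mu=\sum_ln_l(\mu_l-\bar\mu)\otimes(\mu_l-\bar\mu)$. The two statistics have different non-centrality operators,
\[
\Theta=\Gamma^{-1/2}\Sigma_\mu\Gamma^{-1/2},\qquad \Theta_E=\Gamma^{-1/2}H\Sigma_\mu H\Gamma^{-1/2}.
\]
Their traces are denoted by $\delta$ and $\delta_E$. We consider shifts for which these traces are at most of the order of the null fluctuations:
\begin{align}
n\max_l|\Gamma^{-1/2}H\mu_l|^2&\le K\sqrt d,\label{eq:alt1}\\
n\max_l|\Gamma^{-1/2}\mu_l|^2&\le Kb.\label{eq:alt2}
\end{align}

\begin{theorem}\label{thm:alt}
Under \eqref{eq:model} and \eqref{eq:alt1}, the bound \eqref{eq:mainE} holds with $\Wilks(I_d,\Theta_E)$ as the reference law. If \eqref{eq:alt2} also holds, then \eqref{eq:main} holds with $\Wilks(\Omega,\Theta)$ as the reference law.
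\end{theorem}

Fix a level $\alpha\in(0,1)$. Let $\pi^*$ be the power of the test that rejects when $\Lambda^*$ is below the $\alpha$-quantile of $\Wilks(\Omega,0)$. Define $\pi_E$ in the same way from $\Lambda_E$ and $\Wilks(I_d,0)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile.

\begin{corollary}[Power functions]\label{cor:power}
Let $p\to\infty$ and assume \eqref{eq:alt1} and \eqref{eq:alt2}. Put $\varsigma^2=2q(d+d^2/\nu)$. Then $\pi_E=\Phi(\delta_E/\varsigma-z_\alpha)+o(1)$. If $\sigma\to0$, then
\[
\pi^*=\Phi\Bigl(\frac{\delta}{\{2q(b^2+a^2/\nu)\}^{1/2}}-z_\alpha\Bigr)+o(1).
\]
Now let $\Gamma=\sigma^2I_d$, and split $\delta=\delta_0+\delta_1$ into the contributions of the traceless and scalar parts of the $\mu_l$. If $\sigma\to0$, then
\[
\pi^*=\Phi\Bigl(\frac{\gamma^2\delta_0+\gamma^2\delta_1}{\varsigma}-z_\alpha\Bigr)+o(1),\qquad
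\pi_E=\Phi\Bigl(\frac{\gamma^2\delta_0+\delta_1}{\varsigma}-z_\alpha\Bigr)+o(1).
\]
If instead $\sigma\to\infty$ and $\delta_1=0$, then $\pi^*\to\alpha$.
\end{corollary}

Thus for isotropic data with $\sigma\to0$ the Riemannian test is asymptotically at least as powerful as tangent-space MANOVA. It multiplies the signal in the log-determinant by $\gamma^2$, and $\gamma$ stays away from one when $\sigma^2p$ stays away from zero. For large $\sigma$ the order can reverse. The Riemannian test then has no power against traceless shifts that tangent-space MANOVA detects.

\section{Discussion}\label{sec:disc}

The two statistics respond differently to curvature. The null law of $\Lambda^*$ depends on $\Gamma$ through the weights, so permutation remains a natural way to calibrate it. The null law of $\Lambda_E$ is asymptotically free of parameters, even in proportional dimension. That test needs one Fr\'echet mean and the classical critical values.

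Corollary~\ref{cor:power} shows that the gain in power observed by Escobar and Harezlak (2025) has a possible geometric cause, namely the unequal weighting of tangent directions. We do not claim that it accounts for their numerical values. Their covariances are not isotropic and their critical values come from permutations, whereas $\pi^*$ uses the true weights.

The results have limits. They assume normal tangent vectors and a common covariance. They say nothing about the regularized statistics used when $d>n-g$. We have not optimized the constants, and we do not claim that the rates are sharp when $p$ grows.

\appendix

\section{Supporting lemmas on the geometry}\label{app:geom}

In this appendix $\lesssim$ and $\asymp$ hide absolute constants. For $F\in\M$ and $X\in\V$ put
\[
\cL(F,X)=\log\bigl(e^Fe^Xe^{F^T}\bigr).
\]
Then $\cL(F+tI,X)=\cL(F,X)+2tI$ and $\tr\cL(F,X)=\tr X+2\tr F$. The first-order term in the next lemma is known. Hirai, Nieuwboer and Walter (2023) give related estimates for higher derivatives of the squared distance. We need a version in mixed norms.

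\begin{lemma}[Expansion of the logarithm]\label{lem:exp}
For each $X\in\V$ there is a bilinear map $Q_X$ such that, for $\|F\|\le1/8$,
\[
\cL(F,X)=X+H(X)(F+F^T)+\tfrac12[F-F^T,X]+Q_X(F,F)+R_X(F),
\]
where
\begin{gather*}
|Q_X(F,G)|\lesssim(1+\|X\|)\min\{\|F\|\,|G|,\;|F|\,\|G\|\},\\
|R_X(F)|\lesssim(1+\|X\|)\|F\|^2|F|.
\end{gather*}
\end{lemma}

\begin{proof}
For $t>0$ put $J_t=t(e^X+tI)^{-1}$. Then $t(e^Fe^Xe^{F^T}+tI)^{-1}=M(F,J_t)$, where
\[
M(F,J)=e^{-F^T}\sum_{j\ge0}\bigl\{-J(e^{-F}e^{-F^T}-I)\bigr\}^jJe^{-F}.
\]
The formula $\log x=\int_0^\infty\{(1+t)^{-1}-(x+t)^{-1}\}\,dt$ gives
\begin{equation}\label{eq:int}
\cL(F,X)-X=-\int_0^\infty\{M(F,J_t)-J_t\}\,\frac{dt}t .
\end{equation}
Let $M_k$ be the part of $M$ of degree $k$ in $F$. It is a linear combination of products with $k$ factors from $\{F,F^T\}$ and at most $k+1$ factors $J$. The sum of the absolute values of the coefficients is at most the $k$th Taylor coefficient of $e^{2x}/(2-e^{2x})$. Evaluating at $x=1/4$ bounds this by $5\cdot4^k$.

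We have $M(F,0)=0$ and $M(F,I)=I$. Hence $M_k$ vanishes at $J=0$ and at $J=I$ for $k\ge1$. Replacing the factors $J$ one at a time by $0$, or by $I$, shows for $0\preceq J\preceq I$ that
\[
|M_k(F,J)|\le5(k+1)4^k\|F\|^{k-1}|F|\min\{\|J\|,\|I-J\|\}.
\]
The same argument applies to the polarization of $M_2$, with the Frobenius norm placed on either argument. Also $\min\{\|J_t\|,\|I-J_t\|\}\le\min\{1,e^{\|X\|-|\log t|}\}$, whose integral against $dt/t$ is $2(1+\|X\|)$. Inserting the terms $k=2$ and $k\ge3$ into \eqref{eq:int} proves the two bounds.

It remains to integrate $-M_1=F^TJ+JF-J(F+F^T)J$. Let $F^s$ and $F^a$ be the symmetric and skew parts of $F$. In an eigenbasis of $X$, $J_t$ has diagonal entries $r_j=t/(t+e^{\lambda_j})$, and the $(j,k)$ entry of $-M_1$ is
\[
(r_j+r_k-2r_jr_k)F^s_{jk}+(r_j-r_k)F^a_{jk}.
\]
The two coefficients integrate against $dt/t$ to $2\phi(\lambda_j-\lambda_k)$ and $\lambda_k-\lambda_j$. This gives $2H(X)F^s+[F^a,X]$.
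\end{proof}

We will use the following standard bound. Suppose $x\in\M$ is random and $\ip xy$ is centered and sub-Gaussian with variance proxy $v^2|y|^2$ for every $y$. A union bound over a pair of $1/4$-nets of the unit sphere gives
\begin{equation}\label{eq:net}
\PP\{\|x\|>cv(\sqrt p+t)\}\le2e^{-t^2}
\end{equation}
for an absolute constant $c$. Recall that $\tau=\sigma\sqrt p$, $h=1+\tau$ and $s=1+p/h^2$.

\begin{lemma}[The Hessian]\label{lem:hess}\leavevmode
\begin{enumerate}
\item[(a)] $H(-X)=H(X)$, $H(X)I=I$, $I_d\preceq H(X)\preceq(1+\|X\|)I_d$, and $\|H(X)-H(Y)\|_2\le\sqrt p\,|X-Y|$.
\item[(b)] $H$ fixes $I$ and preserves $\V_0$. For unit $Y\in\V_0$,
\[
K^{-3/2}\tau^2/h\lesssim\ip Y{(H-I_d)Y}\lesssim K\tau^2/h .
\]
\item[(c)] Up to constant multiples of fixed powers of $K$, the eigenvalues of $H$ on $\V_0$ equal $h$, $\omega_1$ equals $1$, the other weights equal $h^{-2}$, and $b$ equals $s$.
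\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi$ is even and $\frac12$-Lipschitz. It satisfies $\max\{1,|t|/2\}\le\phi(t)\le1+|t|/2$ and $\phi(t)-1\asymp t^2/(1+|t|)$. The map $H(X)$ is the restriction to $\V$ of $\phi(\mathrm{ad}_X)$, where $\mathrm{ad}_X=[X,\cdot]$ is self-adjoint on $\M$ and $\|\mathrm{ad}_X\|_2\le2\sqrt p\,|X|$. A scalar function applied to self-adjoint maps keeps its Lipschitz constant in the Hilbert--Schmidt norm. This proves (a).

By \eqref{eq:net}, $\E\|X_1\|^k\lesssim(\sqrt K\tau)^k$ for $k\le3$. The upper bound in (b) follows from $\phi(t)-1\lesssim\min\{t^2,|t|\}$. For the lower bound let $Y$ have eigenvalues $y_j$. Since $\Gamma\succeq\sigma^2I_d$,
\[
\E|[X_1,Y]|^2\ge\sigma^2\sum_{j<k}(y_j-y_k)^2=\tau^2 .
\]
By the Cauchy--Schwarz inequality and $|[X_1,Y]|\le2\|X_1\|$,
\[
\ip Y{(H-I_d)Y}\gtrsim\E\frac{|[X_1,Y]|^2}{1+\|X_1\|}\ge\frac{\tau^4}{4\E\{\|X_1\|^2(1+\|X_1\|)\}}\gtrsim\frac{\tau^2}{K^{3/2}h}.
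\]
For (c), note that $1+\tau^2/h\asymp h$. The $\omega_k$ are the squared singular values of $\Gamma^{-1/2}H^{-1}\Gamma^{1/2}$, so they are within a factor $K$ of the ordered eigenvalues of $H^{-2}$.
\end{proof}

\section{Supporting lemmas on random signs}\label{app:prob}

\subsection*{Conventions and tools}

We use a variant of the stochastic domination of Erd\H os, Knowles and Yau (2013). Write $Y\prec y$ if there is an exponent $c$ such that, for every $D>0$ and some $c_D$,
\[
\PP\{|Y|>c_D(K\log n)^cy\}\le c_Dn^{-D}.
\]
Constants may depend on $g$ but not on the other parameters of the model. Estimates indexed by $i$ are uniform in $i$. Identities are asserted outside events of probability $O(n^{-D})$ for every $D$.

The proof of the theorems uses finitely many exponents $c$. We may assume that $n$ is large and that $K\le n^{c_0}$, with $c_0>0$ small in terms of these exponents. Otherwise the bounds in the theorems exceed one for suitable $c_1,c_2$. Since $p^2\le2n$, each quantity that is shown to be $\prec\sqrt{p/n}$ is then smaller than any given constant. Put
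\[
\beta=\frac{\sigma}{h\sqrt n}\le\frac1{\sqrt{pn}},\qquad\eta=\frac{p^{3/2}}{\sqrt n},\qquad\text{so that}\quad\beta p^2\le\eta,\quad\frac{p^2}n\le\eta .
\]
We use four standard results. In them $\epsilon_j,\epsilon_j'$ are independent uniform signs.
\begin{enumerate}
\item[(T1)] A $1$-Lipschitz function of a standard normal vector is within $t$ of its mean with probability at least $1-2e^{-t^2/2}$. With at least that probability, the singular values of a $k\times d$ standard normal matrix, $k\ge d$, are within $\sqrt d+t$ of $\sqrt k$ (Davidson and Szarek, 2001).
\item[(T2)] A polynomial $f(\epsilon)$ of degree $k$ has $\|f\|_{L^r}\le(r-1)^{k/2}\|f\|_{L^2}$ for $r\ge2$ (Bonami, 1970). Hence $f\prec\|f\|_{L^2}$ when $k$ is bounded.
\item[(T3)] For fixed $k_1\times k_2$ matrices $M_j$, let $v^2=\max\{\|\sum M_jM_j^T\|,\|\sum M_j^TM_j\|\}$. Then $\PP\{\|\sum\epsilon_jM_j\|>vt\}\le(k_1+k_2)e^{-t^2/2}$ (Tropp, 2012). Hence the $L^r$ norm of $\|\sum\epsilon_jM_j\|$ is $O(v\sqrt r)$ for $r\ge1+\log(k_1+k_2)$.
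\item[(T4)] For fixed matrices $M_{ij}$ and $r\ge1$, the $L^r$ norm of $\|\sum_{i\ne j}\epsilon_i\epsilon_jM_{ij}\|$ is at most four times that of $\|\sum_{i\ne j}\epsilon_i\epsilon_j'M_{ij}\|$ (Foucart and Rauhut, 2013, Theorem~8.11).
\end{enumerate}

Let $\xi_i=X_i/\sigma$ and $\Delta_i=\{H(X_i)-H\}/h$. Let $\Xi$ be the $n\times d$ matrix with rows $\xi_i$. Define
\begin{gather*}
z_l=\frac1{\sqrt n}\sum_{i\in\cI_l}\xi_i,\qquad S_l=\frac1n\sum_{i\in\cI_l}\xi_i\otimes\xi_i,\qquad\bar\Delta_l=\frac1n\sum_{i\in\cI_l}\Delta_i\qquad(1\le l\le g),\\
S=\sum_lS_l,\qquad S_0=S-\sum_l\frac{z_l\otimes z_l}{n_l}.
\end{gather*}
Thus $n\sigma^2S_0$ is the within-group scatter of the $X_i$. It is $\mathcal W_d(n-g,\Gamma)$ and independent of the $z_l$. Maps on $\V$, including inverses, are extended by zero to the skew matrices. From \eqref{eq:K}, \eqref{eq:net} and (T1),
\begin{equation}\label{eq:basic}
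\|\xi_i\|\prec\sqrt p,\qquad\|\Delta_i\|\prec1,\qquad\|S\|+\|S^{-1}\|+\|S_0^{-1}\|\prec1 .
\end{equation}
For every fixed set $\cB$ of indices we also have
\begin{equation}\label{eq:Delta}
\Bigl\|\sum_{i\in\cB}\Delta_i\Bigr\|\prec\sqrt{|\cB|},\qquad\sup_{\zeta\in\mathbb R^n,\,|\zeta|=1}\Bigl\|\sum_i\zeta_i\Delta_i\Bigr\|_2\prec\sqrt n .
\end{equation}
The first bound follows by symmetrizing the independent centered $\Delta_i$ and using (T3) and \eqref{eq:net} in $L^r$, with $r$ of order $\log n$. For the second, Lemma~\ref{lem:hess}(a) shows that $\xi_i\mapsto\Delta_i$ is $1$-Lipschitz for $\|\cdot\|_2$. For fixed $\zeta$, the norm in question is therefore $1$-Lipschitz in $\Xi$, and its mean is at most $(\E\|\Delta_1\|_2^2)^{1/2}\prec p$. Apply (T1) and a union bound over a $1/2$-net of size $5^n$. By duality, the second bound says that $\sum_i\{\tr(\Delta_iP)\}^2\prec n\|P\|_2^2$ simultaneously for all linear maps $P$.

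\begin{definition}
A \emph{word} is a product of boundedly many factors, each of which is one of $S_1,\dots,S_g,S^{-1}$ or a deterministic map on $\M$ of norm $\prec1$. A random element of $\M$ is
\begin{itemize}
\item \emph{basic} if it equals $Pz_l$ for some word $P$ and group $l$;
\item \emph{short} if its Frobenius norm is $\prec\sqrt p$;
\item \emph{regular} if it is a short vector plus a combination of boundedly many basic vectors with coefficients $\prec1$.
\end{itemize}
A vector $r$ is \emph{negligible} if $\ip ry\prec\eta$ for every regular $y$. The symbol $\cN$ denotes an unspecified negligible vector.
\end{definition}

Short vectors and coefficients may depend on the data in any measurable way. Words preserve regularity. So does $S_0^{-1}$, because
\[
S_0^{-1}x=S^{-1}x+\sum_ln_l^{-1}\ip{z_l}{S_0^{-1}x}\,S^{-1}z_l
\]
and the coefficients are $\prec p^2/n$ by \eqref{eq:reg} below. Taking $y=\sqrt p\,r/|r|$ shows that a negligible $r$ has $|r|\prec p/\sqrt n$, so it is short. Deterministic maps of norm $\prec1$ preserve negligibility.

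\subsection*{Conditioning on the data up to sign}

Write $\xi_i=\epsilon_i\tilde\xi_i$, where the $\tilde\xi_i$ have the joint law of the $\xi_i$ and the signs are independent of them. This device goes back, for Hotelling's statistic, to Eaton and Efron (1970). Let $\E_\epsilon$ denote expectation given the $\tilde\xi_i$. Words and the $\Delta_i$ do not depend on the signs.

A basic vector $x=Pz_l$ can be written $x=\sum_j\epsilon_jx^j=\mathsf X\epsilon$. Here $x^j=n^{-1/2}P\tilde\xi_j$ for $j\in\cI_l$, and $x^j=0$ otherwise. We have $\mathsf X\mathsf X^T=PS_lP^T$, so $\|\mathsf X\|\prec1$. Hoeffding's inequality and \eqref{eq:net} now give, for every regular $x$,
\begin{equation}\label{eq:reg}
\|x\|\prec\sqrt p,\qquad|x|\prec p .
\end{equation}
If $y=\mathsf Y\epsilon$ is also basic, then $\mathsf X\mathsf Y^T$ is a word, possibly zero. For any map $\Delta$ that does not depend on the signs,
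\begin{equation}\label{eq:quad}
\E_\epsilon\ip{\Delta x}y=\tr(\Delta\mathsf X\mathsf Y^T),\qquad\operatorname{Var}_\epsilon\ip{\Delta x}y\le2\|\mathsf Y^T\Delta\mathsf X\|_2^2\prec p^2\|\Delta\|^2 .
\end{equation}

\begin{lemma}[Estimates for words]\label{lem:word}
Let $P$ be a word and $l$ a group. Then $\tr(\bar\Delta_lP)\prec\eta$. Moreover there is a number $\kappa\prec p^2$ such that $\ip{\xi_i}{P\xi_i}-\kappa\prec p$ for all $i\in\cI_l$.
\end{lemma}

\begin{proof}
Divide $\cI_l$ into $O(Kp)$ blocks of size at most $n/(2Kp)$. For a block $\cB$, put $\Delta_\cB=\sum_{i\in\cB}\Delta_i$. Form $P^\cB$ by deleting the terms $i\in\cB$ from $S_l$ and $S$ wherever they occur in $P$. At least $d+n/(2K)$ terms remain in $S$, so all the new factors have norm $\prec1$ by (T1). Telescoping and the resolvent identity give
\[
\|P-P^\cB\|_1\prec n^{-1}\sum_{i\in\cB}|\xi_i|^2\prec p .
\]
Together with \eqref{eq:Delta} this yields $\tr\{\Delta_\cB(P-P^\cB)\}\prec\sqrt{np}$. Given the observations outside $\cB$, the variable $\tr(\Delta_\cB P^\cB)$ is centered. Its Lipschitz constant in $(\xi_i)_{i\in\cB}$ is at most $\sqrt{|\cB|}\,\|P^\cB\|_2\prec\sqrt{np}$, so it is also $\prec\sqrt{np}$. Summing over the blocks and dividing by $n$ proves the first claim.

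For the second, fix $D$. Consider the set of $\Xi$ on which $\|S\|+\|S^{-1}\|\prec1$ and $|\xi_i|\prec p$ hold with the constants belonging to $D$. For $\Xi,\Xi'$ in this set, telescoping gives $\|P-P'\|\prec n^{-1/2}\|\Xi-\Xi'\|_2$. On the set, $\ip{\xi_i}{P\xi_i}$ is therefore Lipschitz with constant $\prec p+p^2/\sqrt n\prec p$. Extend it to all $\Xi$ with the same Lipschitz constant and apply (T1). It follows that $\ip{\xi_i}{P\xi_i}$ differs from its median by $\prec p$. The median is $\prec p^2$, and by exchangeability it is the same for all $i\in\cI_l$.
\end{proof}

For $x,w\in\M$ define
\[
B_l(x):y\mapsto\bigl(\ip{\Delta_ix}y\bigr)_{i\in\cI_l},\qquad D_l(w)=\sum_{i\in\cI_l}\ip{\xi_i}w\Delta_i .
\]
The next lemma contains the gain of $p^{-1/2}$. Part (a) uses the familiar fact that a cubic form in a random vector is much smaller than its worst-case bound. Katsevich (2023) uses that fact for Laplace approximation.

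\begin{lemma}[Multilinear estimates]\label{lem:multi}
Let $x,y,w$ be regular.
\begin{enumerate}
\item[(a)] Let $Q:\M\times\M\to\M$ be bilinear and not depend on the signs. If $|Q(F,G)|\le\min\{\|F\|\,|G|,|F|\,\|G\|\}$ for all $F,G$, then $\ip{Q(x,y)}w\prec p^2$.
\item[(b)] $\ip{\bar\Delta_lx}y\prec\eta$.
\item[(c)] $\|B_l(x)\|\prec\sqrt{np}$ and $|B_l(x)y|\prec p\sqrt n$.
\item[(d)] $|D_l(w)x|\prec np$ and $\ip{D_l(w)x}y\prec np^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By multilinearity we may assume that each argument is basic or short.

(a) If some argument is short, the hypothesis and \eqref{eq:reg} give the bound $\sqrt p\cdot\sqrt p\cdot p$. Otherwise put $T_{ijk}=\ip{Q(x^i,y^j)}{w^k}$. The form equals
\[
\sum_{i,j,k\ \mathrm{distinct}}\epsilon_i\epsilon_j\epsilon_kT_{ijk}+\sum_i\epsilon_i\Bigl\{\sum_j(T_{ijj}+T_{jij}+T_{jji})-2T_{iii}\Bigr\}.
\]
In an orthonormal basis of $\M$ the squared coefficients of $Q$ sum to at most $p^4$. Hence $\sum T_{ijk}^2\prec p^4$. Uniformly over unit $\zeta\in\mathbb R^n$,
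\[
\Bigl|\sum_{i,j}\zeta_iT_{ijj}\Bigr|\le\|\mathsf X\|\sum_j|y^j|\,|w^j|\prec p^2,
\]
and the other two contractions are bounded in the same way. The conditional $L^2$ norm is therefore $\prec p^2$, and (T2) applies.

(b) We have $\|\bar\Delta_l\|\prec n^{-1/2}$, which suffices if $x$ or $y$ is short. If both are basic, use \eqref{eq:quad}, Lemma~\ref{lem:word} and (T2).

(c) If $x$ is short, then $\|B_l(x)\|\le\|B_l(x)\|_2\prec\sqrt{np}$. If $x$ is basic, then $B_l(x)=\sum_j\epsilon_jB_l(x^j)$. Uniformly over unit vectors $e\in\M$ and $\zeta\in\mathbb R^{\cI_l}$,
\[
\sum_j|B_l(x^j)e|^2=\sum_i|\mathsf X^T\Delta_ie|^2\prec n,\qquad
\sum_j|B_l(x^j)^T\zeta|^2=\Bigl\|\sum_i\zeta_i\Delta_i\mathsf X\Bigr\|_2^2\prec n,
\]
by \eqref{eq:basic} and \eqref{eq:Delta}. So $\|B_l(x)\|\prec\sqrt n$ by (T3). Since $B_l(x)y=B_l(y)x$, the second claim follows if either vector is basic. If both are short, it follows from the first claim.

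(d) Let $\Xi_l$ consist of the rows of $\Xi$ in group $l$. Then $D_l(w)x=B_l(x)^T\Xi_lw$. If $w$ is short, then $|\Xi_lw|\prec\sqrt{np}$ and both claims follow from (c).

Let $w$ be basic. For $i\in\cI_l$ write
\[
\ip{\xi_i}w=\epsilon_i\alpha_i+\rho_i,\qquad\alpha_i=\sum_{j\ne i}\epsilon_j\ip{\tilde\xi_i}{w^j},\qquad\rho_i=\ip{\tilde\xi_i}{w^i}.
\]
Here $\E_\epsilon\alpha_i^2\prec p^2$. The $\rho_i$ are either all zero or equal to $n^{-1/2}\ip{\xi_i}{P\xi_i}$. By Lemma~\ref{lem:word} there is $\bar\rho\prec p^2/\sqrt n$ with $\sum_i(\rho_i-\bar\rho)^2\prec p^2$. Split $D_l(w)=D'+D''$, where
\[
D'=\sum_i\epsilon_i\alpha_i\Delta_i,\qquad D''=n\bar\rho\,\bar\Delta_l+\sum_i(\rho_i-\bar\rho)\Delta_i .
\]
By \eqref{eq:Delta}, $\|D''\|\prec p^2+p\sqrt n\prec p\sqrt n$. For $D'$, apply (T4), then (T3) in $\epsilon$, then (T2) in $\epsilon'$. For $r\ge1+\log(2d)$ the conditional $L^r$ norm of $\|D'\|$ is at most a constant times $r\max_i\|\Delta_i\|(\sum_i\E_\epsilon\alpha_i^2)^{1/2}$. Hence $\|D'\|\prec p\sqrt n$. Thus $|D_l(w)x|\prec p^2\sqrt n\prec np$, which is the first claim. Since $D_l(w)$ is self-adjoint, the second claim follows when $x$ or $y$ is short.

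Finally let $x,y,w$ all be basic, and put $\psi_i=\ip{\Delta_ix}y$. By (b) and (c),
\[
\ip{D''x}y\prec p^2\sqrt n\,\eta+p\cdot p\sqrt n\prec np^{3/2}.
\]
Write $\psi_i=\psi_i'+\epsilon_i\psi_i''$, where $\psi_i'$ and $\psi_i''$ do not involve $\epsilon_i$. Then
\[
\ip{D'x}y=\sum_i\epsilon_i\alpha_i\psi_i'+\sum_i\alpha_i\psi_i''.
\]
We have $\psi_i''=\sum_{j\ne i}\epsilon_j(\ip{\Delta_ix^i}{y^j}+\ip{\Delta_iy^i}{x^j})$. This is $\prec1$ by (T2), because $|x^i|,|y^i|\prec1$. So the second sum is $\prec np$.

In the first sum, $\alpha_i\psi_i'$ has degree at most three and does not involve $\epsilon_i$. Each square-free monomial in the signs therefore receives contributions from at most four indices $i$. Using also (T2) with $r=4$,
\[
\E_\epsilon\Bigl(\sum_i\epsilon_i\alpha_i\psi_i'\Bigr)^2\le4\sum_i\E_\epsilon(\alpha_i\psi_i')^2\prec p^2\sum_i\E_\epsilon\psi_i^2 .
\]
By \eqref{eq:quad} and the dual form of \eqref{eq:Delta}, $\sum_i\E_\epsilon\psi_i^2\prec np^2$. By (T2), the first sum is $\prec p^2\sqrt n\prec np$.
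\end{proof}

\section{Proof of Theorems \ref{thm:null} and \ref{thm:alt}}\label{app:main}

Theorem~\ref{thm:null} is the case $\mu_l=0$ of Theorem~\ref{thm:alt}, so we assume only \eqref{eq:alt1} for now. Call a random $F\in\M$ \emph{local} if $F=tI+\beta f$, where $f$ is regular and $t$ is any real random variable. By \eqref{eq:reg},
\[
\|\beta f\|\prec n^{-1/2},\qquad|\beta f|\prec\sqrt{p/n}.
\]

\begin{lemma}[Products]\label{lem:prod}
If $F_1,\dots,F_k$ are local and $k\le3$, the principal logarithm of $e^{F_1}\cdots e^{F_k}$ is $\sum_jF_j+\beta\cN$. In particular it is local.
\end{lemma}

\begin{proof}
The scalar parts factor out, so let $F_j=\beta f_j$. The power series of the logarithm of the product is $\beta\sum_jf_j+\frac12\beta^2\sum_{j<j'}[f_j,f_{j'}]+\beta r$. Bounding one factor of each higher term in Frobenius norm and the others in spectral norm gives $|r|\prec\beta^2p^2\le p/n$. For regular $y$ we get $\ip ry\prec p^2/n\le\eta$. Lemma~\ref{lem:multi}(a) gives $\beta\ip{[f_j,f_{j'}]}y\prec\beta p^2\le\eta$.
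\end{proof}

\begin{lemma}[Averages and scatter at a moving base point]\label{lem:scatter}
Let $F_1,\dots,F_g$ be local. Put $Y_i=\cL(F_l,X_i)$ for $i\in\cI_l$, and let $n\sigma^2\tilde S$ be the within-group scatter of the $Y_i$. Then:
\begin{enumerate}
\item[(i)] $\bar Y_l=\bar X_l+H(F_l+F_l^T)+h\beta\cN$;
\item[(ii)] $\ip x{(\tilde S^{-1}-S_0^{-1})y}\prec\eta$ for all regular $x,y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scalar parts translate each group exactly, so let $F_l=\beta f_l$. Put $f_l^+=f_l+f_l^T$ and $f_l^-=(f_l-f_l^T)/2$. Both are regular. Since $h\beta=\sigma/\sqrt n$, Lemma~\ref{lem:exp} gives
\[
\frac{Y_i-H(F_l+F_l^T)}\sigma=\xi_i+e_i,\qquad e_i=\frac{\Delta_if_l^+}{\sqrt n}+\beta[f_l^-,\xi_i]+e_i',
\]
where $e_i'=\{Q_{X_i}(F_l,F_l)+R_{X_i}(F_l)\}/\sigma$. For regular $y$,
\begin{equation}\label{eq:eprime}
|e_i'|\prec p/n,\qquad\ip{e_i'}y\prec\eta/\sqrt n .
\end{equation}
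Indeed, the remainder contributes a vector of norm $\prec p\,n^{-3/2}$. The quadratic part is $n^{-1/2}\beta h^{-1}Q_{X_i}(f_l,f_l)$, of norm $\prec n^{-1/2}\beta p^{3/2}\le p/n$. Its inner product with $y$ is $\prec n^{-1/2}\beta p^2$. This follows from Lemma~\ref{lem:multi}(a), applied to multiples of both maps $Q_{\pm\sigma\tilde\xi_i}$, neither of which depends on the signs.

Put
\[
r_l=\frac1{\sqrt n}\sum_{i\in\cI_l}e_i=\bar\Delta_lf_l^++\beta[f_l^-,z_l]+\frac1{\sqrt n}\sum_{i\in\cI_l}e_i'.
\]
The three terms are negligible by Lemma~\ref{lem:multi}(b), Lemma~\ref{lem:multi}(a) and \eqref{eq:eprime}, respectively. This proves (i).

Let $E=E_1+E_2+E_3$ be the matrix with rows $e_i$, split according to the three terms. We claim that for regular $x,y$,
\begin{equation}\label{eq:E}
\|E\|\prec\sqrt p,\qquad|Ey|\prec p,\qquad|E^T\Xi y|\prec p\sqrt n,\qquad\ip{\Xi x}{Ey}\prec n\eta .
\end{equation}
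The matrix $E_1$ has blocks $n^{-1/2}B_l(f_l^+)$, so its four bounds are parts (c) and (d) of Lemma~\ref{lem:multi}. Next, $\|E_2\|\prec\beta\sqrt{pn}\le1$ and $\|E_3\|\prec p/\sqrt n\prec1$. These give the first three bounds for $E_2$ and $E_3$. For the fourth,
\[
\ip{\Xi x}{E_2y}=n\beta\sum_l\ip{[f_l^-,S_lx]}y\prec n\eta
\]
by Lemma~\ref{lem:multi}(a), and $|\Xi x|\,|E_3y|\prec p\sqrt n\,\eta\prec n\eta$ by \eqref{eq:eprime}.

The difference $\mathcal E=\tilde S-S_0$ equals
\[
\frac{\Xi^TE+E^T\Xi+E^TE}n-\sum_l\frac{z_l\otimes r_l+r_l\otimes z_l+r_l\otimes r_l}{n_l}.
\]
From \eqref{eq:E} and the negligibility of the $r_l$,
\[
\|\mathcal E\|\prec\sqrt{p/n},\qquad|\mathcal Ey|\prec p/\sqrt n,\qquad\ip x{\mathcal Ey}\prec\eta .
\]
The first bound gives $\|\tilde S^{-1}\|\prec1$. The vectors $x'=S_0^{-1}x$ and $y'=S_0^{-1}y$ are regular, so
\[
\ip x{(\tilde S^{-1}-S_0^{-1})y}=-\ip{x'}{\mathcal Ey'}+\ip{\mathcal Ex'}{\tilde S^{-1}\mathcal Ey'}\prec\eta+p^2/n\prec\eta.\qedhere
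\]
\end{proof}

Put $t_l=\mu_l+H^{-1}\bar X_l$ and $\bar t=\sum_ln_lt_l/n$. Let $\Pi$ be the orthogonal projection onto $\V_0$. By Lemma~\ref{lem:hess}, the maps $H/h$ and $hH^{-1}\Pi$ have norm $\prec1$. We have
\begin{equation}\label{eq:t}
\frac{Ht_l}{h\beta}=\frac{\sqrt n\,H\mu_l}\sigma+\frac n{n_l}z_l .
\end{equation}
The first term is short by \eqref{eq:alt1}, so this vector is regular. Applying $hH^{-1}\Pi$ shows that $\mu_l$ and $t_l$ are local.

\begin{lemma}[Fr\'echet means]\label{lem:means}
Write $\hat C_l=Ae^{\hat\theta_l}A$ and $\hat C=Ae^{\hat\theta}A$ with $\hat\theta_l,\hat\theta\in\V$. Then $\hat\theta_l=t_l+\beta\cN$ and $\hat\theta=\bar t+\beta\cN$.
\end{lemma}

\begin{proof}
We treat the pooled mean. For a group mean, average over that group only. The matrix $\hat\theta$ is the unique zero in $\V$ of
\[
\Psi(\theta)=\frac1n\sum_l\sum_{i\in\cI_l}\log\bigl(e^{-\theta/2}e^{\mu_l/2}e^{X_i}e^{\mu_l/2}e^{-\theta/2}\bigr),
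\]
because $e^{-\theta/2}A^{-1}$ is an orthogonal matrix times $(Ae^\theta A)^{-1/2}$. Define a continuous function $r$ by
\[
\Psi(\theta)=H(\bar t-\theta)+h\beta\,r(\theta).
\]
Taking traces shows that $r(\theta)\in\V_0$. Lemmas~\ref{lem:prod} and~\ref{lem:scatter}(i) show that $r(\theta)$ is negligible for every symmetric local $\theta$.

We locate the zero by a fixed-point argument in the manner of Aitchison and Silvey (1958). Consider the ball $\{m\in\V_0:|m|\le\sqrt p\}$. A measurable maximizer of $|r(\bar t+\beta m)|$ on this ball is a short vector. The maximum is therefore $\prec p/\sqrt n$. Hence the map $m\mapsto hH^{-1}\Pi\,r(\bar t+\beta m)$ takes values of norm $\prec\sqrt p\cdot\sqrt{p/n}$, and it sends the ball into itself. By Brouwer's theorem it has a fixed point $m$, and then $\Psi(\bar t+\beta m)=0$. So $\hat\theta$ is local, and $\hat\theta-\bar t=\beta\,hH^{-1}\Pi\,r(\hat\theta)=\beta\cN$.
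\end{proof}

The symmetric square roots in the definition of $\Lambda^*$ rotate the residuals of each group by an amount that depends on $C^*$. The next lemma controls this rotation uniformly in $C^*$.

\begin{lemma}[Frames]\label{lem:frame}
Let $\theta\in\V$ be local and $C=Ae^\theta A$. Then $C^{-1/2}A=e^G$, where $G$ is local and $G+G^T=-\theta+\beta\cN$.
\end{lemma}

\begin{proof}
The scalar part factors out, so let $\theta=\beta f$. Put $Y=A^{-1}C^{1/2}-I$. Then $AY$ is symmetric and $(I+Y)(I+Y)^T=e^\theta$. In an eigenbasis of $A$, with eigenvalues $A_j$, the symmetry reads $Y_{jk}=\frac{A_k}{A_j+A_k}(Y+Y^T)_{jk}$. Thus
\[
Y=\mathcal K(e^\theta-I-YY^T)
\]
for a deterministic linear map $\mathcal K$ of norm at most one. In particular $|Y|\le|e^\theta-I|+|Y|^2$.

This inequality holds along the path $t\theta$, $0\le t\le1$, which starts at $Y=0$ and on which $|e^{t\theta}-I|<1/4$. By continuity $|Y|$ stays below $1/2$, so $|Y|\le2|e^\theta-I|$. Hence $G=-\log(I+Y)$ satisfies
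\[
|G+\mathcal K\theta|=O(|\theta|^2)\prec\beta^2p^2\prec\beta\sqrt p .
\]
So $G$ is local. The last claim is Lemma~\ref{lem:prod} applied to $e^Ge^\theta e^{G^T}=I$.
\end{proof}

\subsection*{Coupling with the weighted Wilks law}

Write $\hat C_l^{-1/2}A=e^{G_l}$ and $\hat C^{-1/2}A=e^G$ as in Lemma~\ref{lem:frame}.

\emph{The Riemannian statistic.} Assume \eqref{eq:alt2}. We have $u_i=\cL(F_l,X_i)$ with $e^{F_l}=e^{G_l}e^{\mu_l/2}$, and $F_l$ is local. The $u_i$ sum to zero in each group, so $W=n\sigma^2\tilde S$ in the notation of Lemma~\ref{lem:scatter}. By Lemmas~\ref{lem:prod}, \ref{lem:means} and~\ref{lem:frame},
\[
v_l=\log\bigl(e^{G_l}e^{\hat\theta}e^{G_l^T}\bigr)=\hat\theta-\hat\theta_l+\beta\cN=\bar t-t_l+\beta\cN .
\]
Let $V$ and $V_0$ be the $d\times g$ matrices with columns $\sqrt{n_l}\,v_l/\sigma$ and $\sqrt{n_l}\,(\bar t-t_l)/\sigma$. Then
\[
-n\log\Lambda^*=n\log\det(I_g+n^{-1}V^T\tilde S^{-1}V).
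\]
Define $\ell_0=n\log\det(I_g+n^{-1}V_0^TS_0^{-1}V_0)$. The vectors $\sqrt{n_l}\,t_l$ are independent $N(\sqrt{n_l}\,\mu_l,H^{-1}\Gamma H^{-1})$ and are independent of $S_0$. Passing to $q$ orthonormal contrasts and applying $\Gamma^{-1/2}$ shows that $e^{-\ell_0/n}$ has exactly the law $\Wilks(\Omega,\Theta)$.

The columns of $V-V_0$ have the form $h^{-1}\cN$. Moreover
\[
\frac{\sqrt n\,t_l}\sigma=\frac{\sqrt n\,\mu_l}\sigma+\frac n{n_l}(z_l-\Pi z_l)+\frac1h\cdot\frac n{n_l}(hH^{-1}\Pi)z_l .
\]
The first term has norm $\prec\sqrt s$ by \eqref{eq:alt2} and Lemma~\ref{lem:hess}(c). The second is a one-dimensional normal vector of norm $\prec1$. Since $\sqrt{p/s}\le h$, the columns of $\sqrt{p/s}\,V_0$ are regular and those of $\sqrt{p/s}\,(V-V_0)$ are negligible. Lemma~\ref{lem:scatter}(ii), and the fact that $S_0^{-1}$ preserves regularity, give
\[
\|V^T\tilde S^{-1}V-V_0^TS_0^{-1}V_0\|\prec s\eta/p .
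\]
The function $M\mapsto\log\det(I_g+M)$ is $1$-Lipschitz in trace norm on positive semidefinite matrices. Therefore
\begin{equation}\label{eq:couple}
-n\log\Lambda^*-\ell_0\prec s\sqrt{p/n}.
\end{equation}

\emph{Tangent-space MANOVA.} Now $x_i=\cL(F_l,X_i)$ with $e^{F_l}=e^Ge^{\mu_l/2}$. Lemmas~\ref{lem:prod} and~\ref{lem:scatter}(i) give $\bar x_l=Ht_l+H(G+G^T)+h\beta\cN$. Hence
\[
\sqrt{n_l}\,(\bar x_l-\bar x)/\sigma=\sqrt{n_l}\,H(t_l-\bar t)/\sigma+\cN .
\]
The main term is regular by \eqref{eq:t}. The argument above, with no rescaling, produces a variable $\ell_{0,E}$ such that $e^{-\ell_{0,E}/n}\sim\Wilks(I_d,\Theta_E)$ and
\begin{equation}\label{eq:coupleE}
-n\log\Lambda_E-\ell_{0,E}\prec\eta=p\sqrt{p/n}.
\end{equation}

\subsection*{From the coupling to Kolmogorov distance}

Put $w=p/h^2$, so that $s=1+w$. We show that for every $\varepsilon>0$,
\begin{equation}\label{eq:anti}
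\sup_t\PP(|\ell_0-t|\le\varepsilon)\prec\min\{\varepsilon/w,\ \varepsilon/\sqrt w,\ \sqrt\varepsilon\}+n^{-1}.
\end{equation}
This is a density bound for a normal quadratic form, of the kind studied by G\"otze et al.\ (2019).

In Definition~\ref{def:wilks}, let $z$ be the first column of $Z$ and let $Z'$ contain the others. Put $R=n(U+Z'Z'^T)^{-1}$. Then $\ell_0$ equals $n\log(1+z^TRz/n)$ plus a function of $(U,Z')$. By (T1) and $\|Z\|_2^2\prec d$, we have $\|R\|+\|R^{-1}\|\prec1$ and $z^TRz\prec n$. On that range the inverse of $x\mapsto n\log(1+x/n)$ has derivative $\prec1$. It therefore suffices to prove \eqref{eq:anti} for $z^TRz$, given $(U,Z')$.

Conditionally, $z^TRz=\sum_k\alpha_k(N_k+m_k')^2$, with independent standard normal $N_k$, constants $m_k'$, and $\alpha_k\ge\omega_k/\|R^{-1}\|$. By Lemma~\ref{lem:hess}(c), after multiplying the form by a number $\prec1$ we may assume that $\alpha_1\ge1$ and that all $\alpha_k\ge h^{-2}$. The first summand alone gives the bound $O(\sqrt\varepsilon)$. The characteristic function has modulus at most $\prod_k(1+4\alpha_k^2t^2)^{-1/4}$. Since $d\ge3$, the density is bounded by each of
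\begin{gather*}
\int_{\mathbb R}(1+t^2/h^4)^{-d/4}dt=O(h^2/\sqrt d),\\
\int_{\mathbb R}|t|^{-1/2}(1+t^2/h^4)^{-(d-1)/4}dt=O(h/d^{1/4}).
\end{gather*}
These are $O(1/w)$ and $O(1/\sqrt w)$, which proves \eqref{eq:anti}.

For any two variables $\ell$ and $\ell_0$, the Kolmogorov distance between their laws is at most
\[
\PP(|\ell-\ell_0|>\varepsilon)+\sup_t\PP(|\ell_0-t|\le\varepsilon).
\]
Take $\varepsilon$ from \eqref{eq:couple} with $D=1$. Since
\[
s\min\{w^{-1},w^{-1/2}\}\le1+w^{-1/2}\le2+\sigma,
\]
we obtain the first bound in \eqref{eq:main}. For $\sigma\le1$ it implies the second. For $\sigma>1$ we have $s\le2$, and the term $\sqrt\varepsilon$ in \eqref{eq:anti} gives the second bound.

For $\Lambda_E$ all the weights equal one. The first density estimate is then $O(1/p)$, and \eqref{eq:coupleE} gives \eqref{eq:mainE}. \qed

\section{Proofs of the corollaries}\label{app:cor}

Here $K$ is fixed and implied constants may depend on it. By Theorems~\ref{thm:null} and~\ref{thm:alt} we may replace each statistic by a variable $\Lambda$ with the corresponding weighted Wilks law.

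\begin{lemma}[Expansion of the weighted law]\label{lem:clt}
Let $d\to\infty$ and $\Lambda\sim\Wilks(\Omega,\Theta)$, with $\omega_1\asymp1$ and $\delta=\tr\Theta=O(b)$. Then $(\nu+a)\{-\log\Lambda-q\log(1+a/\nu)\}$ has the law of
\[
\delta+\sum_k\omega_k(\chi^2_{q,k}-q)-\frac a\nu(\chi^2_{q\nu}-q\nu)+O_P\bigl(\sqrt\delta+b/\sqrt n\bigr),
\]
with independent chi-square variables. If $b\to\infty$, it is asymptotically normal with mean $\delta$ and variance $2q(b^2+a^2/\nu)$.
\end{lemma}

\begin{proof}
Given $Z$, the matrix $(Z^TU^{-1}Z)^{-1}$ is $\mathcal W_q(\nu,(Z^TZ)^{-1})$ (Muirhead, 1982, Theorem~3.2.11). So $1/\Lambda$ has the law of $\det(I_q+U_1^{-1}Z^TZ)$, where $U_1\sim\mathcal W_q(\nu,I_q)$ is independent of $Z$. Write $Z^TZ=aI_q+M_1$ and $U_1=\nu I_q+M_2$. Then $M_1=O_P(b)$ and $M_2=O_P(\sqrt n)$. Since $a\le b\sqrt d$ and $\nu\asymp n$,
\[
\nu U_1^{-1}Z^TZ=aI_q+M_1-(a/\nu)M_2+O_P(b/\sqrt n).
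\]
Expand the log-determinant about $(1+a/\nu)I_q$. After multiplication by $\nu+a$, the quadratic error is $O_P(b^2/n)=O_P(b/\sqrt n)$. Finally, $\tr M_1=\delta+\sum_k\omega_k(\chi^2_{q,k}-q)+O_P(\sqrt\delta)$ and $\tr M_2=\chi^2_{q\nu}-q\nu$. Normality follows from Lyapunov's theorem.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:fixed}}

Since $U/n\to I_d$ in probability, $-n\log\Lambda$ converges in law to $\|Z\|_2^2$, which is the stated sum. Its weights have product $\det\Omega=(\det H)^{-2}$, and this is less than one by Lemma~\ref{lem:hess}(b). If the sum had the mean and variance of $\chi^2_{dq}$, then $a=b^2=d$. This would give $\sum_k(\omega_k-1)^2=0$, a contradiction. \qed

\subsection*{Proof of Corollary~\ref{cor:iff}}

Note that $\tr\Gamma\asymp\sqrt d\,\tau^2$. If this tends to zero, then $\|\Omega-I_d\|_2\to0$ by Lemma~\ref{lem:hess}(b). The Kullback--Leibler divergence of $N(0,\Omega)$ from $N(0,I_d)$ then tends to zero, so the two Wilks laws merge in total variation.

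Conversely, suppose that they merge in Kolmogorov distance. By passing to subsequences we may assume that $p$ is constant or tends to infinity. If $p$ is constant, we may also assume that the weights converge. The preceding proof shows that all the limits equal one. Hence $\det H\to1$, and $\tau\to0$ by Lemma~\ref{lem:hess}(b).

Let $p\to\infty$. By Lemma~\ref{lem:clt}, $-n\log\Lambda=nq\log(1+a/\nu)+O_P(\sqrt d)$. The same holds for the classical law with $a=d$. Hence $a=d+O(\sqrt d)$. Then $b^2\ge a^2/d\to\infty$, so both laws are asymptotically normal. Matching their centers and scales gives
\[
a=d+o(\sqrt d),\qquad b^2=d+o(d),\qquad\text{so that}\quad\sum_k(\omega_k-1)^2=o(d).
\]
Since $a=O(1+d/h^2)$, $h$ is bounded, and the weights are bounded away from zero. Thus $2\log\det H=-\sum_k\log\omega_k=o(d)$, which forces $\tau\to0$. Put $J=I_d-H^{-1}$. Then $\tr J\asymp d\tau^2$ and
\[
a=d-2\tr J+\tr(\Gamma^{-1}J\Gamma J)=d-2\tr J+O(d\tau^4).
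\]
Therefore $d\tau^2=o(\sqrt d)$, that is, $\tr\Gamma\to0$.

For the last assertion it suffices to show that $-n\log\Lambda$ under the classical law merges with $\chi^2_{dq}$ when $d=o(n^{2/3})$. For bounded $d$ this was seen above. For $d\to\infty$, Lemma~\ref{lem:clt} gives asymptotic normality with center $qd+O(d^2/n)=qd+o(\sqrt d)$ and variance $2qd\{1+o(1)\}$. \qed

\subsection*{Proof of Corollaries~\ref{cor:limits} and~\ref{cor:power}}

If $p\to\infty$ and $\sigma\to0$, then $b\asymp1+p/h^2\to\infty$. Lemma~\ref{lem:clt} gives Corollary~\ref{cor:limits}(i) and the general formula for $\pi^*$. With $I_d$ in place of $\Omega$ it gives the formula for $\pi_E$, for any $\sigma$.

Let $\Gamma=\sigma^2I_d$. Then $H$ commutes with orthogonal conjugations, which act irreducibly on $\V_0$. Being self-adjoint, $H$ is a scalar $\gamma\asymp h$ on $\V_0$, and $\gamma>1$. This identifies the weights. In terms of the eigenvalues of $X_1$,
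\[
\tr H=p+\E\sum_{j<k}\phi(\lambda_j-\lambda_k),\qquad0\le\phi(t)-|t|/2\le1 .
\]
By Wigner's theorem the spectral distribution of $X_1/(\sqrt2\tau)$ converges to the semicircle law on $[-1,1]$. Uniform integrability follows from \eqref{eq:net}. The mean absolute difference of two independent draws from that law is
\[
\frac{16}{3\pi^2}\int_{-1}^1(1-x^2)^2\,dx=\frac{256}{45\pi^2}.
\]
Hence $\gamma/\tau\to c_*$ when $p$ and $\tau$ tend to infinity. If $\sigma\to\sigma_\infty>0$, then $b$ is bounded. The term $k=1$ of Lemma~\ref{lem:clt} is $\chi^2_q-q$. The other terms converge to a centered normal variable with variance
\[
\lim2q\{(d-1)\gamma^{-4}+a^2/\nu\}=\frac q{c_*^4\sigma_\infty^4(1-y)}.
\]
This proves Corollary~\ref{cor:limits}(ii).

In the isotropic case $\delta_E=\gamma^2\delta_0+\delta_1$. If $\sigma\to0$, then $d/\gamma^4\to\infty$, so $2q(b^2+a^2/\nu)\sim\varsigma^2/\gamma^4$. This gives the two isotropic power formulas. If $\sigma\to\infty$ and $\delta_1=0$, then $\delta=O(\sqrt d/\gamma^2)=O(\sigma^{-2})$ by \eqref{eq:alt1}. By Lemma~\ref{lem:clt}, $Y_n+q$ converges to $\chi^2_q$ under both the null and the alternative. Hence $\pi^*\to\alpha$. \qed

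\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aitchison, J. and Silvey, S.~D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29, 813--828.

Anderson, T.~W. (2003). \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.

Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2013). Testing linear hypotheses in high-dimensional regressions. \emph{Statistics} 47, 1207--1223.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. \emph{Ann. Statist.} 33, 1225--1259.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 335--402.

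Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

de Surrel, T., Lotte, F., Chevallier, S. and Yger, F. (2025). Wrapped Gaussian on the manifold of symmetric positive definite matrices. arXiv:2502.01512.

Eaton, M.~L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 65, 702--711.

Erd\H os, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.

Escobar, N. and Harezlak, J. (2025). A Riemannian generalization of Wilks' Lambda for testing differences among brain connectomes. arXiv:2511.09431.

Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.

G\"otze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. \emph{Bernoulli} 25, 2538--2563.

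He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika} 108, 741--748.

Hirai, H., Nieuwboer, H. and Walter, M. (2023). Interior-point methods on manifolds: theory and applications. arXiv:2303.04771.

Hundrieser, S., Eltzner, B. and Huckemann, S.~F. (2020). Finite sample smeariness of Fr\'echet means and application to climate. arXiv:2005.02321.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262.

Kendall, W.~S. and Le, H. (2011). Limit theorems for empirical Fr\'echet means of independent and non-identically distributed manifold-valued random variables. \emph{Braz. J. Probab. Stat.} 25, 323--352.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

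Pal, S. (2026a). Finite sample smeariness on spheres and modulation-aware tests. arXiv:2603.20974.

Pal, S. (2026b). Moving-basepoint central limit theorems and corrected Wald tests on manifolds. arXiv:2611.39130.

Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.

Pennec, X., Fillard, P. and Ayache, N. (2006). A Riemannian framework for tensor computing. \emph{Int. J. Comput. Vis.} 66, 41--66.

Schwartzman, A. (2016). Lognormal distributions and geometric averages of symmetric positive definite matrices. \emph{Int. Stat. Rev.} 84, 456--486.

Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\endgroup
\end{document}
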